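# When Do Covariates Tighten Causal Partial Identification Sets? Rigidity for Multivariate Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional optimal transport (COT) uses covariates to narrow the partial identification (PI) sets of causal estimands. Must a covariate that predicts the outcomes narrow the PI set of some quadratic estimand? For scalar outcomes the answer is no, whatever the marginal densities. We prove that for multivariate outcomes with continuous densities on convex supports the answer is yes, with exactly one exception: both outcomes are affine images of one spherical law, and the covariate predicts only the radius, identically in the two arms. On a cube there is no exception, and every informative covariate shrinks the identified set for the covariance matrix of the individual treatment effect. For $s$-smooth densities on the cube, the shrinkage of the cross-moment set lies between constant multiples of $I^{1+O(d_Y/s)}$ and $I$, where $I$ is the mutual information between covariate and outcomes. The constants do not depend on the covariate dimension.

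**Keywords:** Partial identification; conditional optimal transport; covariate selection; elliptical distributions; Knothe–Rosenblatt maps.

## 1 Introduction

We study which covariates matter for partially identified causal estimands. Lin, Gao, Blanchet and Glynn [13] develop inference for COT bounds with multivariate outcomes, smooth densities on a cube, and quadratic objectives. Their smoothness requirement grows with the number of covariates, so each covariate has a statistical price. In their education example, adding baseline GPA to gender slows convergence and leaves the population lower bound unchanged. They suggest selecting influential covariates as future work.

Selection presupposes an answer to a population question. Discarding a covariate that is independent of each outcome clearly costs nothing. *Can a covariate predict the outcomes and still leave every quadratic PI set unchanged?*

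Earlier answers concern scalar outcomes. The closest is by Fan, Guerre and Zhu [7], who give necessary and sufficient conditions for covariates to shrink bounds on supermodular and related functionals. Codi et al. [5] study the analogous question for bounds on vaccine effects. The recent transport literature [10, 12, 13, 14] uses the weak inequality between conditional and unconditional bounds and concentrates on computation and estimation. To our knowledge, the equality cases have not been classified for multivariate outcomes, and the improvement has not been bounded below by a measure of dependence.

We find that the multivariate problem differs sharply from the scalar one. Our contributions are as follows.

1. We classify the covariates that tighten no quadratic bound (Theorem 3.1). With regular marginals and at least three outcomes, the classification needs no assumption on the covariate (Theorem 3.2).
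2. In the model of [13] with at least two outcomes, a summary of the covariates preserves the identified set for the effect covariance matrix if and only if it preserves both conditional outcome laws (Theorem 3.3 and Corollary 3.1).
3. We bound the tightening above and below in terms of mutual information (Theorem 3.4). The exponents in the two bounds differ by order $1/s$, and this order cannot be improved.

**Organization.** Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. The proofs are in the appendices.

**Notation.** We write $d=d_Y$ for the outcome dimension, $|\cdot|$ for the Euclidean norm, and $\overset{d}{=}$ for equality in law. A law is *spherical* if it is invariant under the orthogonal group $O(d)$. The letters $c,C$ denote positive constants that may change between occurrences.

## 2 Preliminary

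### 2.1 Potential Outcome Model and the Gain from a Covariate

Let $Y(0),Y(1)\in\mathbb R^d$ be square-integrable potential outcomes, and let the covariate $Z$ take values in any standard Borel space. A randomized experiment identifies the laws $P$ of $(Y(0),Z)$ and $Q$ of $(Y(1),Z)$. We write $P_Y,Q_Y$ for the outcome marginals and $P_Y^z,Q_Y^z$ for the conditional laws.

Up to point-identified terms, every quadratic objective has the form $h_M(y_0,y_1)=-y_0^\top My_1$ with $M\in\mathbb R^{d\times d}$. With $W_h$ denoting optimal transport cost, its sharp lower bounds without and with the covariate are
$$V_{\rm u}(M)=W_{h_M}(P_Y,Q_Y),\qquad V_{\rm c}(M)=\mathbb E\,W_{h_M}(P_Y^Z,Q_Y^Z).$$

**Definition 2.1 (Gain).** Set $G(M)=V_{\rm c}(M)-V_{\rm u}(M)\ge0$ and $\mathcal G=\max_{\|M\|_F\le1}G(M)$.

The covariate shortens the PI interval by $G(M)+G(-M)$. The functions $-V_{\rm u}$ and $-V_{\rm c}$ are the support functions of the two identified sets for $\mathbb E[Y(0)Y(1)^\top]$. Hence $G$ is continuous, and $\mathcal G$ is the Hausdorff distance between these sets. The identified set for $\operatorname{Cov}(Y(1)-Y(0))$ is unchanged exactly when $G$ vanishes on symmetric matrices.

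**Definition 2.2.** The covariate is *uninformative* if it is independent of $Y(0)$ and independent of $Y(1)$. It is *radial* if there are invertible affine maps $L_0,L_1$ such that
$$(O L_0Y(0),Z)\overset d=(L_1Y(1),Z)\qquad\text{for all }O\in O(d).$$

Thus $Z$ is radial when, given $Z$, the two standardized outcomes have the same spherical law. In that case both marginals are elliptical.

### 2.2 Assumption

**Assumption 2.1 (Marginals).** $P_Y,Q_Y$ have densities $p,q$ that are positive and continuous on open convex sets $\Omega_0,\Omega_1$, vanish elsewhere, and are at most $C(1+|y|)^{-d-3}$.

**Assumption 2.2 (Continuous dependence).** For every Borel set $\mathcal E$ and $w=0,1$, the function $y\mapsto\Pr(Z\in\mathcal E\mid Y(w)=y)$ has a continuous version on $\Omega_w$.

**Assumption 2.3 (Regular marginals).** $p,q$ are $C^1$ on $\Omega_0,\Omega_1$, with gradients of norm at most $C(1+|y|)^{-d-3}$.

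The bounded-density and smoothness assumptions of [13] imply the first two. Assumption 2.3 is an alternative to Assumption 2.2 that does not restrict the covariate.

### 2.3 Brenier and Knothe–Rosenblatt Maps

For invertible $M$, Brenier's theorem [2] shows that $V_{\rm u}(M)$ has a unique optimal coupling, induced by a map $T_M$.

For a basis $A=(a_1,\dots,a_d)$, let $U^p_A$ be the Rosenblatt transform. Its $k$th coordinate is the conditional distribution function of $a_k\cdot y$ given $a_1\cdot y,\dots,a_{k-1}\cdot y$. Under Assumption 2.1 it is a homeomorphism $\Omega_0\to(0,1)^d$. Continuity follows by dominated convergence, because an affine subspace meeting $\Omega_0$ meets $\partial\Omega_0$ in a relatively null set. Applying Gram–Schmidt to $A$ does not change $U_A^p$.

The Knothe–Rosenblatt maps $T_{A,B}=(U_B^q)^{-1}\circ U_A^p$ send $P_Y$ to $Q_Y$. Let $\mathcal T_{\rm all}$ be the family of all of them, and $\mathcal T_{\rm sym}$ the subfamily with $b_k=\pm a_k$ for every $k$.

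**Proposition 2.1 (Zero gain).** Under Assumption 2.1, for invertible $M$, we have $G(M)=0$ if and only if $T=T_M$ satisfies
$$(T(Y(0)),Z)\overset d=(Y(1),Z).\tag{1}$$
If $G$ vanishes on all matrices, (1) holds for every $T\in\mathcal T_{\rm all}$. If $G$ vanishes on symmetric matrices, (1) holds for every $T\in\mathcal T_{\rm sym}$.

## 3 Main Result

### 3.1 Scalar Outcomes

For comparison, we first record the scalar criterion, a quadratic instance of the problem solved in [7].

**Proposition 3.1.** Let $d=1$ and let Assumption 2.1 hold. Let $F_w$ be the distribution function of $Y(w)$ and put $U_w=F_w(Y(w))$. Then $\mathcal G=0$ if and only if $(U_0,Z)\overset d=(1-U_0,Z)\overset d=(U_1,Z)$.

Every pair of such marginals therefore admits an informative covariate with no gain. Take $Z$ uniform on $[0,1]$, and give both ranks the conditional density $1+\frac12\cos(2\pi u)\cos(2\pi z)$. This covariate can even predict the mean: if $F_0^{-1}(u)=(u+u^2)/2$, then $\mathbb E[Y(0)\mid Z]-\mathbb EY(0)=\cos(2\pi Z)/(8\pi^2)$.

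### 3.2 Rigidity with Multivariate Outcomes

**Theorem 3.1 (Rigidity).** Let $d\ge2$ and let Assumptions 2.1 and 2.2 hold. Then $\mathcal G=0$ if and only if $Z$ is uninformative or radial. If $d\ge3$, this is also equivalent to $G(M)=0$ for all symmetric $M$.

In particular, any covariate that moves a conditional mean tightens some quadratic bound. So does any informative covariate when one marginal is not elliptical.

The proof has three stages. By (1), the conditional law of $Z$ given $Y(0)=y$ is unchanged when $y$ is reflected, in quantile scale, along any line. We show that a nonconstant continuous function with this invariance is constant on some ellipsoid, on which the Knothe–Rosenblatt maps are affine. Uniqueness for the X-ray transform then extends the symmetry of this one ellipsoid to both marginals.

**Theorem 3.2 (Arbitrary covariates).** Let $d\ge3$, let Assumptions 2.1 and 2.3 hold, and let $Z$ be arbitrary. Then $\mathcal G=0$ if and only if $Z$ is uninformative or radial. If $d\ge4$, this is also equivalent to $G(M)=0$ for all symmetric $M$.

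**Theorem 3.3 (No exception on a polytope).** Let $d\ge2$. Suppose that Assumption 2.1 holds, together with Assumption 2.2 or 2.3. Suppose also that $\Omega_0$ is the interior of a bounded polytope, and that $p$ extends to a positive continuous function on its closure. Then $G$ vanishes on symmetric matrices if and only if $Z$ is uninformative.

**Corollary 3.1 (Covariate selection).** Let $d\ge2$, and let $P,Q$ have positive continuous densities on $[0,1]^{d+d_Z}$. A measurable function $Z'$ of $Z$ gives the same identified set for $\operatorname{Cov}(Y(1)-Y(0))$ as $Z$ if and only if $Y(w)\perp Z\mid Z'$ for $w=0,1$.

### 3.3 Size of the Gain with Smooth Densities

Let $I=I(Y(0);Z)+I(Y(1);Z)$ be the sum of the two mutual informations. Let $\mathcal G_1=\max_{|a|=|b|=1}G(ab^\top)$, which involves only one-dimensional transport problems.

**Theorem 3.4 (Gain and information).** Let $d\ge2$ and $s>2$. Suppose that $P_Y^z,Q_Y^z$ have densities $p^z,q^z$ on $[0,1]^d$ with values in $[\gamma^{-1},\gamma]$. Suppose that $\|p\|_{C^s},\|q\|_{C^s}\le L$ and
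$$J=\mathbb E\big[\|p^Z-p\|_{C^s}^2+\|q^Z-q\|_{C^s}^2\big]\in(0,\infty).$$
Then, with constants depending only on $d,s,\gamma,L$,
$$c\,I\,(I/J)^{\kappa-1}\le\mathcal G_1\le\mathcal G\le C\,I,\qquad \kappa=\frac{2s+5}{2s-4}\cdot\frac{s+2d+2}{s}.\tag{2}$$
For $\gamma\ge2$ and $L\ge1$, the lower bound fails, even for $\mathcal G$, if $\kappa$ is replaced by any number smaller than $1+1/s$.

**Remark 3.1.** If the conditional densities lie in a fixed Hölder ball, (2) gives $cI^\kappa\le\mathcal G\le CI$. If they lie in a fixed finite-dimensional subspace of $C^s$, then $J\asymp I$, and so $\mathcal G\asymp I$. No smoothness in $z$ is required. By Proposition 3.1, no such lower bound holds when $d=1$.

## 4 Examples

**The simulation models of [13].** In the Gaussian location and quadratic models the conditional mean varies with $z$, so $\mathcal G>0$ when $d\ge2$. In the scale model, $Y(w)\mid Z=z\sim\mathcal N(\alpha_w,(\zeta_w^\top z)\Sigma_w)$. If $\zeta_0$ and $\zeta_1$ are proportional, $Z$ is radial and tightens no quadratic bound.

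**Indefinite objectives are needed.** Let both marginals be uniform on $[-\frac12,\frac12]^d$, and let $p^z=q^z$ be even. For $M\succ0$ we have $T_M=\mathrm{id}$ and $T_{-M}=-\mathrm{id}$, so $G(\pm M)=0$. Theorem 3.3 therefore fails if the objectives are limited to definite or semidefinite matrices.

**Effect modifiers are not enough.** Suppose, as in the education example of [13], that treatment shifts a bivariate outcome by an amount determined by gender. Then gender alone attains the sharp lower bound for $\mathbb E|Y(1)-Y(0)|^2$. However, if the hypotheses of Theorem 3.3 hold within each gender, any further predictor of the outcome strictly shrinks the identified set for the effect covariance.

## 5 Discussion and Conclusion

For multivariate outcomes on a cube, lossless covariate selection for the effect covariance is a conditional independence problem. With smooth densities, mutual information also determines the order of the gain for cross-moments, up to the factor $(I/J)^{\kappa-1}$.

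Some cases remain open. Outside polytopes, we do not know whether symmetric objectives suffice in Theorem 3.1 when $d=2$, or whether the dimensions in Theorem 3.2 can be lowered. The best exponent in (2) lies between $1+1/s$ and $\kappa$, and we have not determined it.

## A Geometric Lemmas

Throughout this appendix, $d\ge2$ and $p$ is a density on $\Omega$ as in Assumption 2.1.

### A.1 Quantile Reflections and Balanced Bodies

For $y\in\Omega$ and a unit vector $v$, let $\tau(y,v)=\int_0^\infty p(y+tv)\,dt$. This function is jointly continuous and strictly decreases as $y$ moves in direction $v$.

The *quantile reflection* $R_vy$ is the point of $(y+\mathbb Rv)\cap\Omega$ with $\tau(R_vy,v)=\tau(y,-v)$. It is jointly continuous in $(v,y)$ and preserves $P_Y$. Moreover, $R_v=(U^p_{A'})^{-1}\circ U_A^p$, where $a_1,\dots,a_{d-1}\perp v$ and $A'$ is $A$ with $a_d$ negated.

The set $\Gamma_y=\{R_vy:|v|=1\}$ is compact and connected. It contains $y$, since the odd function $v\mapsto\tau(y,v)-\tau(y,-v)$ has a zero. Call $y$ *central* if $\Gamma_y=\{y\}$. There is at most one central point, since each line has only one median.

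For $x\ne y$ and $v=(x-y)/|x-y|$, put
$$\Delta(x,y)=\tau(x,v)-\tau(y,-v).$$
This function is continuous and antisymmetric, and it vanishes exactly when $x\in\Gamma_y$. The open set $S_y=\{x\ne y:\Delta(x,y)>0\}$ is the union of the open segments $(y,R_vy)$. Its closure is a compact subset of $\Omega$, and $\partial S_y\subset\Gamma_y$.

Call a compact convex set $K\subset\Omega$ with nonempty interior *balanced* if $\Gamma_y=\partial K$ for every $y\in\partial K$. Such a body is strictly convex, because a line through $y$ contains at most one other point of $\Gamma_y$. It is invariant under every $R_v$. On any line through its interior, the two rays outside $K$ have equal $p$-integrals.

**Lemma A.1.** (i) Let $D\subset\Omega$ be connected and invariant under every $R_v$, with empty interior and more than one point. Then $D$ is the boundary of a balanced body. (ii) Of two distinct balanced bodies, one lies in the interior of the other.

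*Proof.* (i) For $x\notin D$, the function $\Delta(x,\cdot)$ has no zero on $D$ and so has constant sign there. Thus $S_y\setminus D$ is the same for all $y\in D$. It is dense in $S_y$, so $K=\overline{S_y}$ is also independent of $y\in D$. Some point of $D$ is not central, so $K$ has nonempty interior.

The set $K$ is star-shaped about every $y\in D$, and $\partial K\subset\partial S_y\subset\Gamma_y\subset D$. A compact set that is star-shaped about all its boundary points is convex. Indeed, if $x,x'\in K$ and $w\in(x,x')\setminus K$, a boundary point $b\in[x,w)$ would give $w\in[b,x']\subset K$.

No $y\in D$ is interior to $K$. Otherwise $S_y$ would be open and dense near $y$, and would meet its mirror image through $y$. But each line through $y$ meets $S_y$ on at most one side. Hence $\partial K=\Gamma_y=D$ for every $y\in D$.

(ii) The boundaries of distinct balanced bodies $K,K'$ are disjoint, so $\Delta$ has constant sign on $\partial K'\times\partial K$. If the sign is positive, then $\partial K'\subset S_y=\operatorname{int}K$ for $y\in\partial K$. Otherwise exchange the bodies. ∎

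Identity (3) below is the Joachimsthal identity, which underlies Newton's theorem on ellipsoidal shells. Arnold and Tabachnikov [1] showed that it characterizes ellipsoids among smooth strictly convex hypersurfaces. We need an argument that does not assume smoothness.

**Lemma A.2.** Suppose that $K_n\neq K$ are balanced bodies with $\partial K_n\to\partial K$ in Hausdorff distance. Then $K$ is an ellipsoid. In affine coordinates making $K$ the unit ball, $P_Y(\,\cdot\mid K\triangle K_n)$ converges weakly to the uniform law on the sphere.

*Proof.* Call $x\in\partial K$ regular if it has a unique outer unit normal $\nu(x)$. Regular points are dense. For such $x$ and a unit vector $v$ with $v\cdot\nu(x)\ne0$, let $t_n(x,v)>0$ be the distance from $x$ to $\partial K_n$ along $x+\mathbb Rv$. It tends to zero.

Near $x$, write the boundaries as graphs of concave functions over the tangent hyperplane. They converge to a function with zero gradient at $x$, so their Lipschitz constants on shrinking neighborhoods of $x$ tend to zero. Comparing heights gives
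$$t_n(x,v)\,|v\cdot\nu(x)|\sim t_n(x,\nu(x)).$$

Let $x\ne x'$ be regular and let $v$ be the direction of their chord. Both bodies are balanced, so the two pieces of this line in $K\triangle K_n$ have equal $p$-integrals. Hence $p(x)t_n(x,v)\sim p(x')t_n(x',v)$.

Fix a regular point $x_0$. It follows that $\rho(x)=\lim_n p(x)t_n(x,\nu(x))/t_n(x_0,\nu(x_0))$ exists in $(0,\infty)$ at every regular $x$. It also follows that the affine functions $\ell_x(y)=\nu(x)\cdot(x-y)/\rho(x)$ satisfy
$$\ell_x(x')=\ell_{x'}(x).\tag{3}$$

Choose affinely independent regular points $x_0,\dots,x_d$, with barycentric coordinates $\lambda_i$. The polynomial $\pi=\sum_i\lambda_i\ell_{x_i}$ has degree at most two. By (3), $\pi(x)=\sum_i\lambda_i(x)\ell_x(x_i)=\ell_x(x)=0$ at regular points, and hence on all of $\partial K$.

At the barycenter of the $x_i$, the polynomial $\pi$ is positive. On each line through the barycenter it is therefore a strictly concave quadratic whose zeros are the two points of $\partial K$. Thus $K=\{\pi\ge0\}$ is an ellipsoid.

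Any weak limit point of $P_Y(\,\cdot\mid K\triangle K_n)$ is supported on $\partial K$ and invariant under every $R_v$. When $K$ is the unit ball, these maps restrict to the orthogonal reflections of the sphere. The limit is therefore uniform. ∎

**Lemma A.3.** If $\Omega$ is the interior of a bounded polytope and $p$ extends to a positive continuous function on $\overline\Omega$, there is no balanced body.

*Proof.* Suppose that $K$ is balanced, and restrict $p$ to a two-dimensional plane through $\operatorname{int}K$. The section of $\Omega$ is a polygon. Choose affine coordinates in which it lies in the positive quadrant and agrees with the quadrant near the origin. Take $(t_0,\beta_0t_0)\in\operatorname{int}K$ and set
$$k(y)=p(y)\,1_{K^c}(y)\operatorname{sgn}(t_0-y_1).$$
Balance gives $\int k(t,\beta t+\alpha)\,dt=0$ for $(\alpha,\beta)$ near $(0,\beta_0)$.

Let $\chi\ge0$ be a nonzero smooth function supported near $\beta_0>0$. Let $\zeta$ be smooth and compactly supported with $\zeta(0)=1$. Define
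$$b(y)=\int\chi(\beta)\zeta''(y_2-\beta y_1)\,d\beta=y_1^{-2}\int\chi''(\beta)\zeta(y_2-\beta y_1)\,d\beta .$$
Then $\int|b|\,dy_2\le C\min(1,y_1^{-2})$, so $b$ is integrable.

Integrating the balance identity against $\chi(\beta)\zeta''(\alpha/\epsilon)$ gives $\int k(\epsilon y)b(y)\,dy=0$ for small $\epsilon$. By dominated convergence, this integral tends to
$$p(0)\int_{(0,\infty)^2}b=-p(0)\int\frac{\chi(\beta)}{\beta}\,d\beta\ne0,$$
where $p(0)$ is the value of the continuous extension. This is a contradiction. ∎

### A.2 Line Integrals

Let $k$ be measurable with $|k(y)|\le C(1+|y|)^{-d-3}$. Define
$$Xk(x,v)=\int_{\mathbb R}k(x+tv)\,dt,\qquad \mathcal Nk(x)=\int\frac{k(y)}{|x-y|^{d-1}}\,dy=\frac12\int_{|v|=1}Xk(x,v)\,dv.$$
The following unique continuation property is known; see [9]. We include a short proof.

**Lemma A.4.** If $k$ and $\mathcal Nk$ both vanish on an open ball, then $k=0$ almost everywhere.

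*Proof.* On the ball, let $F_j(x)=\int k(y)|x-y|^{1-d-2j}dy$. The Laplacian of $F_j$ is $(d-1+2j)(2j+1)F_{j+1}$, so every $F_j$ vanishes. For fixed $x$ in the ball, the variable $t=|x-y|^{-2}$ is bounded on the support of $k$. Uniform polynomial approximation of $t^{(1-d)/2}e^{-1/t}$ then gives $\int k(y)e^{-|x-y|^2}dy=0$. This convolution is analytic in $x$, so it vanishes everywhere, and $k=0$. ∎

**Lemma A.5.** Let $d\ge3$ and $0<r_0\le\infty$. Suppose that $Xk(x,v)=U(v,|x|)$ whenever $|v|=1$, $x\perp v$ and $|x|<r_0$. Then $\mathcal Nk$ is radial on $\{|x|<r_0\}$.

*Proof.* Convolution with a radial mollifier preserves the hypothesis with a slightly smaller $r_0$, and $\mathcal Nk$ is continuous. We may therefore assume that $k$ is smooth and that its derivatives have the same decay.

Take orthonormal $v,e,\eta$ and $0<r<r_0$. John's identity [11] reads
$$\partial_\theta\partial_r\,Xk(re,\,v+\theta\eta)\big|_{\theta=0}=\partial_\theta\partial_\rho\,Xk(re+\rho\eta,\,v+\theta e)\big|_{\theta=\rho=0},$$
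both sides being $\int t\,\partial_e\partial_\eta k(re+tv)\,dt$. The function differentiated on the right is even in $\rho$, so that side is zero. The left side is the derivative of $\partial_rU(\cdot,r)$ at $v$ in the direction $\eta$.

Since $d\ge3$, every unit $\eta\perp v$ is allowed. Hence $U(v,r)=U(v,0)+U_1(r)$ for some function $U_1$. Consequently $\int U\big(v,\sqrt{|x|^2-(x\cdot v)^2}\big)\,dv$ is radial in $x$. ∎

## B Proofs of the Main Results

### B.1 Proof of Propositions 2.1 and 3.1

Take a coupling of $(Y(0),Y(1),Z)$ attaining $V_{\rm c}(M)$. If $G(M)=0$, its outcome marginal is the unique optimizer for $V_{\rm u}(M)$, which gives (1). Conversely, under (1), the triple $(Y(0),T_MY(0),Z)$ is admissible and has cost $V_{\rm u}(M)$. Taking $d=1$ and $M=\pm1$ proves Proposition 3.1.

We next use [4, Theorem 2.1]. For absolutely continuous laws with finite second moments, the optimal maps for the cost $\sum_k\epsilon^{k-1}(x_k-x_k')^2$ converge in $L^2$ to the Knothe–Rosenblatt map as $\epsilon\downarrow0$.

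In the coordinates $a_k\cdot y_0$ and $b_k\cdot y_1$, this says that $T_{M_\epsilon}\to T_{A,B}$ in $L^2(P_Y)$ for $M_\epsilon=\sum_k\epsilon^{k-1}a_kb_k^\top$. Identity (1) passes to the limit. The matrix $M_\epsilon$ is symmetric when $b_k=\pm a_k$. ∎

### B.2 Proof of Theorem 3.1

Let $\mathcal T$ be $\mathcal T_{\rm all}$ or $\mathcal T_{\rm sym}$. If $A'$ is obtained from $A$ by sign changes, then
$$(U_{A'}^p)^{-1}\circ U_A^p=T_{A',A}^{-1}\circ T_{A,A},\qquad (U_{A'}^q)^{-1}\circ U_A^q=T_{A,A'}\circ T_{A,A}^{-1}.\tag{4}$$
These self-maps include the quantile reflections of $p$ and of $q$.

**Lemma B.1.** Let $N\subset\Omega_0$ be a null set whose image $T(N)$ is the same for all $T\in\mathcal T$. If $y\in N$ is not central, then $\Gamma_y$ bounds a balanced body $K$. Moreover, $T(K)$ is a balanced body for $q$ and does not depend on $T\in\mathcal T$.

*Proof.* By (4), the null sets $N$ and $T(N)$ are invariant under quantile reflections. So are their connected components, because each $\Gamma_x$ is connected and contains $x$.

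Lemma A.1 shows that the component of $y$ is $\partial K$, and that $T(\partial K)=\partial K'$, for balanced bodies $K,K'$. The interior of $K$ is the only component of $\Omega_0\setminus\partial K$ with compact closure in $\Omega_0$, and likewise for $K'$. Hence $T(K)=K'$. Finally, $Q_Y(K')=P_Y(K)$ determines $K'$, by Lemma A.1(ii). ∎

**Proposition B.1.** Let Assumption 2.1 hold. Let $\mathcal T=\mathcal T_{\rm all}$ with $d\ge2$, or $\mathcal T=\mathcal T_{\rm sym}$ with $d\ge3$. Suppose that nonconstant continuous functions $f,g$ satisfy $f=g\circ T$ for every $T\in\mathcal T$. Then $P_Y$ and $Q_Y$ are affine images of one spherical law.

*Proof.* **Step 1 (An invariant ellipsoid).** The range of $f$ is a nondegenerate interval, and all but countably many level sets are null. Choose one point in each nonempty null level set, and discard the central point if it was chosen. The resulting uncountable set contains a sequence $y_n\to y$ together with its limit, with $f(y_n)\ne f(y)$.

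Apply Lemma B.1 to these level sets. It gives balanced bodies $K_n\ne K$ with images $K_n'\ne K'$ that do not depend on $T$. We have $\partial K_n=\Gamma_{y_n}\to\Gamma_y=\partial K$. The images converge in the same way, because $Ty_n\to Ty$.

By Lemma A.2, separate affine changes of the two outcomes make both $K$ and $K'$ the unit ball $\mathbb B$. Every $T\in\mathcal T$ sends $P_Y(\,\cdot\mid K\triangle K_n)$ to $Q_Y(\,\cdot\mid K'\triangle K_n')$. Hence $T$ preserves both $\mathbb B$ and the uniform law on $\partial\mathbb B$. So do the self-maps (4).

The family $\mathcal T_{\rm all}$ and the two families of self-maps keep their form under these coordinate changes. A member of $\mathcal T_{\rm sym}$ remains a Knothe–Rosenblatt map for some pair of bases.

**Step 2 (Line integrals).** Write $T\in\mathcal T$ as $T_{A,B}$ with orthonormal bases in the new coordinates, and define $O\in O(d)$ by $Oa_k=b_k$. In these bases, the first $d-1$ components of $T$ form an increasing triangular map.

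This map preserves the projection of the uniform law on the sphere, which has a positive density on the open unit ball of $\mathbb R^{d-1}$. By induction on the coordinates, it is the identity on that ball.

Thus, for a Borel subset $W$ of the open unit ball of $a_d^\perp$, the map $T$ carries $\Omega_0\cap(W+\mathbb Ra_d)$ onto $\Omega_1\cap O(W+\mathbb Ra_d)$. It also preserves $\mathbb B$. Write $p_{\rm in}=p1_{\mathbb B}$ and $p_{\rm out}=p-p_{\rm in}$, and similarly for $q$. Comparing masses and using continuity gives
$$Xp_\bullet(x,a_d)=Xq_\bullet(Ox,Oa_d),\qquad |x|<1,\quad\bullet\in\{{\rm in},{\rm out}\}.\tag{5}$$
The same argument applies to the self-maps (4), with the same density on both sides.

**Step 3 (The full family).** If $\mathcal T=\mathcal T_{\rm all}$, both $a_d$ and $O$ are arbitrary in (5). The function $k=p_{\rm out}-q_{\rm out}\circ O$ and its potential $\mathcal Nk$ then vanish inside $\mathbb B$. The function $p_{\rm in}-q_{\rm in}\circ O$ has zero integral on every line and vanishes outside $\mathbb B$. Lemma A.4 applies to both, so $p=q\circ O$ almost everywhere for every $O\in O(d)$.

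**Step 4 (The symmetric family).** Apply (5) to the self-maps of $p$ that negate $a_{d-1}$. The resulting maps $O$ include all hyperplane reflections fixing $a_d$. Hence $p_{\rm out}$ satisfies the hypothesis of Lemma A.5 with $r_0=1$, and $p_{\rm in}$ satisfies it with $r_0=\infty$.

Lemma A.4, applied to $p_\bullet-p_\bullet\circ O$ for arbitrary $O\in O(d)$, now shows that $p$ is radial. The same holds for $q$. Finally, (5) for one $T\in\mathcal T_{\rm sym}$ extends to all directions by radial symmetry, and Step 3 gives $p=q$. ∎

*Proof of Theorem 3.1.* Suppose that $G$ vanishes on the relevant matrices and that $Z$ is informative. For a Borel set $\mathcal E$, put
$$f(y)=\Pr(Z\in\mathcal E\mid Y(0)=y),\qquad g(y)=\Pr(Z\in\mathcal E\mid Y(1)=y).\tag{6}$$
Proposition 2.1 gives $f=g\circ T$ almost everywhere for each $T\in\mathcal T$, and hence everywhere by continuity. For some $\mathcal E$ these functions are nonconstant.

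By Proposition B.1, affine changes make $P_Y=Q_Y$ spherical. Every Knothe–Rosenblatt map is then orthogonal, and the $R_v$ are the orthogonal reflections. These generate $O(d)$, so (1) and (4) show that $Z$ is radial.

Conversely, an uninformative covariate has no gain. For a radial covariate we use the classical optimality of linear maps between elliptical laws [8]. Affine changes only reparametrize $M$ and add identified terms, so assume $L_0=L_1=\mathrm{id}$. Choose $O\in O(d)$ with $S=MO\succeq0$. Then
$$2y_0^\top My_1\le y_0^\top Sy_0+(O^\top y_1)^\top S(O^\top y_1),$$
with equality when $y_1=Oy_0$. The admissible triple $(Y(0),OY(0),Z)$ therefore attains $V_{\rm u}(M)$. ∎

### B.3 Proof of Theorem 3.2

Sufficiency was just proved. For necessity, suppose that $G$ vanishes on the relevant matrices and that $Z$ is informative.

**Step 1 (Each $T$ is locally bi-Lipschitz).** Every coordinate of $U_A^p$ is a ratio of positive integrals $m(y)=\int_{y+W}p$, where $W$ is a fixed linear subspace or half of one.

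Let $y\ne y'$ lie in a ball of radius $r$ whose concentric triple lies in $\Omega_0$. Let $H$ be the homothety with center $y'+r(y'-y)/|y'-y|\in\Omega_0$ and ratio $r/(r+|y'-y|)\ge1/3$. It maps $\Omega_0$ into itself and $y+W$ onto $y'+W$. By Assumption 2.3,
$$|p(Hx)-p(x)|\le C|y-y'|(1+|x|)^{-d-2},\qquad x\in\Omega_0.$$
Changing variables gives $m(y')\ge m(y)-C|y-y'|$, and we may exchange $y$ and $y'$.

So $U_A^p$ is locally Lipschitz. It is triangular with diagonal derivatives locally bounded below, so its inverse is locally Lipschitz too. The same holds for $U_B^q$.

**Step 2 (A balanced body).** Choose $\mathcal E$ in (6) and a level $t$ such that $D=\{f>t\}$ has $0<P_Y(D)<1$. Let $N$ be the null set of points of $\Omega_0$ at which $D$ has neither Lebesgue density 0 nor density 1. Locally bi-Lipschitz homeomorphisms preserve density points [3], and $T(D)=\{g>t\}$ up to a null set. Hence $T(N)$ does not depend on $T\in\mathcal T$.

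The set $N$ contains a noncentral point. Indeed, $\Omega_0$ without its central point is open and connected. Sliding a small closed cube within it, from a density point of $D$ to one of $D^c$, yields a cube exactly half filled by $D$. By averaging and sliding, any half-filled cube contains a half-filled cube of half the side length. The resulting nested cubes shrink to a point of $N$.

Lemma B.1 now gives balanced bodies $K,K'$ with $T(K)=K'$ for all $T\in\mathcal T$. Steps 1 and 2 use only $d\ge2$.

**Step 3 (Projection restores continuity).** Put $k=2$ for $\mathcal T_{\rm all}$ and $k=3$ for $\mathcal T_{\rm sym}$, so that $k<d$. Let $\Pi:\mathbb R^d\to\mathbb R^k$ be any linear surjection. The projected marginals satisfy Assumption 2.1 in dimension $k$. Set
$$\bar f(x)=\Pr(Y(0)\in K\mid\Pi Y(0)=x),\qquad\bar g(x)=\Pr(Y(1)\in K'\mid\Pi Y(1)=x).$$
These functions are continuous, since each fiber of $\Pi$ meets a strictly convex boundary in a relatively null set. They are nonconstant, since they are somewhere positive and vanish outside compact subsets of their open domains.

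Every map $\bar T$ in the corresponding $k$-dimensional family lifts, by completing its bases, to some $T\in\mathcal T$ with $\Pi T=\bar T\Pi$. Hence $\bar f=\bar g\circ\bar T$. By Proposition B.1, $\Pi Y(0)$ and $\Pi Y(1)$ are affine images of one spherical law.

Any nonzero $a,b$ lie in the row space of some $\Pi$. Thus $a\cdot Y(0)$ and $b\cdot Y(1)$ have the same law after standardization. By the Cramér–Wold theorem, the whitened outcomes have the same spherical law. We conclude that $Z$ is radial as in Theorem 3.1. ∎

### B.4 Proof of Theorem 3.3 and Corollary 3.1

Suppose that $Z$ is informative and that $G$ vanishes on symmetric matrices. Under Assumption 2.2, Lemma B.1 applied to a null level set of $f$ with a noncentral point gives a balanced body. Under Assumption 2.3, Step 2 of Section B.3 gives one. Either conclusion contradicts Lemma A.3.

For the corollary, let $G_{z'}$ be the gain from $Z$ in the population conditioned on $Z'=z'$. The bounds based on $Z$ and on $Z'$ differ by $\mathbb EG_{Z'}(M)$. Each $G_{z'}$ is nonnegative and continuous. Using a countable dense set of matrices, the difference vanishes for all symmetric $M$ exactly when almost every $G_{z'}$ does.

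Each conditional population satisfies Assumptions 2.1 and 2.2, with positive continuous marginals on the closed cube. Theorem 3.3 applies to it. ∎

### B.5 Proof of Theorem 3.4

The density bounds imply $I\asymp\mathbb E[\|p^Z-p\|_2^2+\|q^Z-q\|_2^2]$.

**Step 1 (Upper bound).** We use [6, Theorem 2.1]. Let $\rho$ have a density in $[\gamma^{-1},\gamma]$ on the cube. Let $\varphi_0,\varphi_1$ be its Brenier potentials to laws $\mu_0,\mu_1$, each with oscillation at most $d$, and let $\psi_0,\psi_1$ be their conjugates. Then
$$\operatorname{Var}_{(\mu_0+\mu_1)/2}(\psi_0-\psi_1)\le Cb,\qquad b=\int(\psi_0-\psi_1)\,d(\mu_1-\mu_0).$$

By continuity it suffices to treat invertible $M$ with $\|M\|_F\le1$. Put $\nu=M_\#Q_Y$, and let $\varphi_0$ be the Brenier potential from $P_Y$ to $\nu$. For each $z$, take $\rho=P_Y^z$, $\mu_0=(\nabla\varphi_0)_\#\rho$ and $\mu_1=M_\#Q_Y^z$. Duality gives
$$G(M)=\mathbb E\Big[\int(\varphi_0-\varphi_1)\,d\rho+\int(\psi_0-\psi_1)\,d\mu_1\Big]\le\mathbb Eb,$$
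where the inequality uses optimality of $(\varphi_0,\psi_0)$ for $(\rho,\mu_0)$.

The densities of $\mu_0,\mu_1$ with respect to $\nu$ are $p^z/p$ and $q^z/q$ composed with measure-preserving bijections, and are at least $\gamma^{-2}$. Cauchy–Schwarz therefore gives $b\le C\sqrt b\,(\|p^z-p\|_2+\|q^z-q\|_2)$. Hence $\mathcal G\le CI$.

**Step 2 (Rank-one gains).** Put $\sigma=p^z-p$. For a unit vector $a$, let $F_a$ be the distribution function of $a\cdot Y(0)$, and define
$$\Xi_a(u)=\int_{\{a\cdot y\le F_a^{-1}(u)\}}\sigma,\qquad 0\le u\le1.$$
Define $\Xi^Q_b$ in the same way from $q^z-q$.

For bounded nonnegative variables with distribution functions $F,\tilde F$, the largest product moment is $\iint\min(1-F(t),1-\tilde F(t'))\,dt\,dt'$. Apply this to translates of $a\cdot Y(0)$ and $b\cdot Y(1)$, with and without conditioning, and pass to quantile coordinates. The projected densities are at most $\gamma\sqrt d$, and the integrand below is nonnegative by Jensen's inequality. Thus
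$$G(ab^\top)\ge c\iint_{[0,1]^2}\big[\mathbb ED_+-(u-v)_+\big]\,du\,dv,\qquad D=u+\Xi_a(u)-v-\Xi_b^Q(v).$$

Since $\mathbb ED=u-v$, the integrand equals $\mathbb ED_+$ for $v>u$ and $\mathbb ED_-$ for $v<u$. As a function of $v$, $D$ is $\gamma^2$-Lipschitz, nonnegative at 0 and nonpositive at 1. At $v=u$ it equals $\Xi_a(u)-\Xi_b^Q(u)$. Integrating over $v$ gives
$$G(ab^\top)\ge c\,\mathbb E\|\Xi_a-\Xi_b^Q\|_2^2.$$

Write $\Xi=\Xi_{e_2}$. Let $m$ be the sum of the uniform laws on the unit sphere and on the unit circle of the $(y_1,y_2)$-plane. By the triangle inequality,
$$\varepsilon^2:=\int\|\Xi_a-\Xi\|_2^2\,m(da)\quad\text{satisfies}\quad\mathbb E\varepsilon^2\le C\mathcal G_1.\tag{7}$$

In Steps 3–5 we fix $z$ with $\sigma\ne0$ and write $\Lambda=\|\sigma\|_{C^s}$. We have $\varepsilon\le C\Lambda$. Since $F_{e_2}'\ge\gamma^{-1}$ on $[0,1]$, we also have $\|\Xi\|_{C^{s+1}}\le C\Lambda$.

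**Step 3 (An identity at a vertex).** In this step and the next, $p$ and $\sigma$ denote their $(y_1,y_2)$-marginals. Let $k\in C^s([0,1]^2)$ and $(\alpha,\beta)\in[0,\frac12]\times[0,1]$.

Let $\Phi_k$ be the integral of $k$ below the line through $(0,\alpha)$ and $(1,\beta)$. Let $\Psi_k$ be its integral below the line through $(\alpha,0)$ and $(1,\beta)$. Then
$$\nabla\Phi_k=\int_0^1(1-x,\;x)\,k\big(x,\alpha+(\beta-\alpha)x\big)\,dx,$$
$$\nabla\Psi_k=\int_0^1\big(-\beta(1-x),\;(1-\alpha)x\big)\,k\big(\alpha+(1-\alpha)x,\beta x\big)\,dx.$$
Both functions have $C^{s+1}$ norm at most $C\|k\|_{C^s}$. For $\beta>0$, define
$$\mathcal D(\Phi,\Psi)=\big[\beta^{-1}\partial_\alpha^2\Psi-\beta\,\partial_\alpha^2\Phi+2\partial_\alpha\Phi\big]_{\alpha=0}.$$
Integration by parts gives
$$\mathcal D(\Phi_k,\Psi_k)=-\int_0^1(1-x)^2\frac{d}{dx}k(x,\beta x)\,dx+2\int_0^1(1-x)k(x,\beta x)\,dx=k(0).$$

At $\alpha=0$ we have $\Phi_p=\Psi_p=:u_\beta$ and $\partial_\alpha\Psi_p=-\beta\,\partial_\alpha\Phi_p$. The terms containing $\Xi''$ therefore cancel in $\mathcal D(\Xi\circ\Phi_p,\Xi\circ\Psi_p)$. With $E_1=\Phi_\sigma-\Xi\circ\Phi_p$ and $E_2=\Psi_\sigma-\Xi\circ\Psi_p$, we obtain
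$$|\sigma(0)-\Xi'(u_\beta)p(0)|=|\mathcal D(E_1,E_2)|\le C\big(\|E_1\|_{C^3}+\|E_2\|_{C^3}\big).\tag{8}$$
The inequality uses $E_2(\alpha,0)=0$ to absorb the factor $\beta^{-1}$.

**Step 4 (Bounding $\Xi$).** Each $E_i$ equals $\Xi_a(u)-\Xi(u)$, where $a$ is the upward normal of the line and $u$ is the $p$-mass below it. The slopes of the two lines are $\beta-\alpha$ and $\beta/(1-\alpha)$. By the gradient formulas, each map $(\alpha,\beta)\mapsto(\text{angle of }a,\,u)$ has absolute Jacobian at least $c\beta$, and it is injective for $\beta>0$. Hence
$$\iint\beta E_i^2\le C\varepsilon^2,\qquad\|E_i\|_{C^{s+1}}\le C\Lambda.$$

On a square of side $h\le\frac12$, the Taylor polynomial of $E_i$ approximates its derivatives of order $j\le3$ within $C\Lambda h^{s+1-j}$. By equivalence of norms on polynomials, this polynomial has supremum at most $C(h^{-3/2}\varepsilon+\Lambda h^{s+1})$ on the square. Consequently
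$$\|E_i\|_{C^3}\le C\big(h^{-9/2}\varepsilon+\Lambda h^{s-2}\big).$$
Optimizing in $h$ bounds (8) by $C\eta$, where
$$\eta=\Lambda\,(\varepsilon/\Lambda)^{(2s-4)/(2s+5)}.$$

The values $u_\beta$ cover $(0,u_*]$, where $u_*=P_Y(y_2<y_1)$. To cover $[u_*,1)$, exchange $y_1$ and $y_2$ and replace $\Xi(u)$ by $-\Xi(1-u)$. This leaves $\varepsilon$ unchanged, because $\Xi_{-a}(u)=-\Xi_a(1-u)$.

Thus $|\Xi'-\sigma(0)/p(0)|\le C\eta$ on $(0,1)$. Since $\Xi(0)=\Xi(1)=0$, it follows that $\|\Xi\|_\infty\le C\eta$. As $\varepsilon\le C\eta$, we conclude that
$$\int_{|a|=1}\|\Xi_a\|_2\,da\le C\eta.\tag{9}$$

**Step 5 (Recovering $\sigma$).** Return to $d$ dimensions. Put $\delta=\|\sigma\|_\infty$ and $S_a(t)=\Xi_a(F_a(t))$.

The volumes of parallel sections of the cube are unimodal, by Brunn's theorem. So one side of the hyperplane $\{a\cdot y=t\}$ has volume at most $\sqrt d$ times the section volume. Since $\int\sigma=0$, this gives $|S_a(t)|\le C\delta F_a'(t)$. Therefore $\int S_a^2\,dt\le C\delta\|\Xi_a\|_2$.

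The Fourier transform of $\sigma$, extended by zero, satisfies $|\hat\sigma(ra)|\le r\int|S_a|\,dt$. By (9) and Cauchy–Schwarz,
$$\int_{|a|=1}|\hat\sigma(ra)|\,da\le Cr\sqrt{\delta\eta}.$$

Take a smooth kernel supported in $[0,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Place it at a maximizer of $|\sigma|$ with bandwidth $h\le\frac12$, reflecting coordinates so that its support stays in the cube. Taylor's formula and Parseval's identity give
$$\delta\le C\Lambda h^s+Ch^{-d-1}\sqrt{\delta\eta}.$$
Taking $h=c(\delta/\Lambda)^{1/s}$ with $c$ small yields $(\delta/\Lambda)^{(s+2d+2)/s}\le C\eta/\Lambda$. Equivalently,
$$\delta^2\le C\,\varepsilon^{2/\kappa}\Lambda^{2-2/\kappa}.$$

**Step 6 (Averaging).** Take expectations and apply Hölder's inequality and (7). Repeating the argument with the arms exchanged gives
$$I\le C\,\mathcal G_1^{1/\kappa}J^{1-1/\kappa},$$
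which is the lower bound in (2).

**Step 7 (The exponent).** Let $Z$ be a fair sign, and let $p^z=1+\frac z2\cos(2\pi ky_1)$ and $q^z=1$ for an integer $k\ge1$. Then $I\asymp1$ and $J\asymp k^{2s}$.

In the notation of Step 1, $\mu_1=\nu$, so duality gives $G(M)\le\mathbb E\int\varphi_1(p-p^Z)$. For a convex Lipschitz function $\varphi$ on $[0,1]$,
$$\int_0^1\varphi(t)\cos(2\pi kt)\,dt=(2\pi k)^{-2}\int_{(0,1)}(1-\cos2\pi kt)\,d\varphi'(t).$$
The potentials $\varphi_1$ are convex and $\sqrt d$-Lipschitz. Applying the identity along lines parallel to $e_1$ gives $\mathcal G\le Ck^{-2}$.

A lower bound with exponent $\kappa'$ in place of $\kappa$ would give $k^{-2s(\kappa'-1)}\le Ck^{-2}$ for all $k$. This forces $\kappa'\ge1+1/s$. ∎
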